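# Optimal Quantum Query Bounds for Finite-horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We improve the quantum algorithms and lower bounds of Luo et al. (2025) for finite-horizon Markov Decision Processes (MDPs) with $S$ states, $A$ actions and horizon $H$, in two settings. (1) In the exact dynamics setting, we prove that finding an $\epsilon$-optimal policy of a time-dependent MDP has quantum query complexity
$$\tilde\Theta\Big(\min\big\{S^{2}\sqrt A\,H,\ \ S^{3/2}\sqrt A\,H^{5/3}/\sqrt\epsilon\big\}\Big)$$
for every $\epsilon$ up to a constant fraction of $H$. The previous upper bound had $S^{3/2}\sqrt A H^3/\epsilon$ as its second term. The exponent $5/3$ comes from a martingale inequality related to the maximum overhang problem. (2) In the generative model setting, we solve time-independent MDPs with $\tilde O(SAH^{3/2}/\epsilon)$ queries for $\epsilon\le1$. This is a full quadratic speedup in $H$ and $1/\epsilon$, whereas earlier quantum algorithms needed $H^{5/2}$. A new lower bound matches it, up to logarithmic factors, when $A\le\min\{H,\sqrt{H/\epsilon}\}$.

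## 1 Introduction

MDPs are the standard model of sequential decisions under uncertainty (Puterman, 2014). A finite-horizon MDP can be solved by backward induction, but this reads all $S^2AH$ transition probabilities. Quantum computers search and estimate means with fewer queries than classical ones, and these are the two operations in a Bellman update.

Wang et al. (2021) used these subroutines for discounted MDPs. Luo et al. (2025) treated finite horizons under two kinds of access. In the *exact dynamics* setting, a query returns one transition probability. There, their algorithm **QVI-1** finds an optimal policy with $\tilde O(S^2\sqrt AH)$ queries, and **QVI-2** finds an $\epsilon$-optimal policy with $\tilde O(S^{3/2}\sqrt AH^3/\epsilon)$ queries. They give no quantum lower bound in this setting, and we know of no later improvement.

In the *generative model* setting, a query returns a superposition of next states. Luo et al. obtained $\tilde O(\min\{SAH^{5/2},S\sqrt AH^3\}/\epsilon)$ queries for small $\epsilon$, as did Ambainis et al. (2025) for time-independent MDPs. Doriguello (2026) improved this to $\tilde O(S\sqrt AH^{5/2}/\epsilon)$. The lower bound of Luo et al. is $\tilde\Omega(S\sqrt AH^{3/2}/\epsilon)$. The gap of $H$ persists even for time-independent MDPs. Classical algorithms solve those with $\tilde O(SAH^3/\epsilon^2)$ samples by reusing samples across time steps (Sidford et al., 2018). Ambainis et al. identify the lack of such reuse as the obstacle to a quadratic speedup in $H$.

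This leaves the question: *how does the quantum query complexity of finite-horizon MDPs depend on $H$ and $\epsilon$?* We make three contributions.

- In the exact dynamics setting (Section 3), our algorithm **QVI-R** has the same guarantee as **QVI-2** and saves a factor $H^{4/3}/\sqrt\epsilon\ge H^{5/6}$, up to logarithms.
- We prove a lower bound in that setting that matches the better of **QVI-1** and **QVI-R** in all four parameters (Table 1).
- In the generative model setting (Section 4), our algorithm **QVI-C** reaches the optimal horizon exponent $3/2$ for time-independent MDPs. We also show that the dependence on $A$ is linear when $A\le\min\{H,\sqrt{H/\epsilon}\}$ (Table 2).

| | Upper bound | Lower bound |
|---|---|---|
| Luo et al. | $\min\{S^2\sqrt AH,\ S^{3/2}\sqrt AH^{3}/\epsilon\}$ | none |
| This work | $\min\{S^2\sqrt AH,\ S^{3/2}\sqrt AH^{5/3}/\sqrt\epsilon\}$ | matching |

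*Table 1. Quantum queries for an $\epsilon$-optimal policy of a time-dependent MDP in the exact dynamics setting, up to logarithmic factors (Corollary 3.9).*

| | Upper bound | Lower bound |
|---|---|---|
| Earlier work | $S\sqrt AH^{5/2}/\epsilon$ (Doriguello) | $S\sqrt AH^{3/2}/\epsilon$ (Luo et al.) |
| This work | $SAH^{3/2}/\epsilon$ | $S\sqrt{A\min\{A,H,\sqrt{H/\epsilon}\}}\,H^{3/2}/\epsilon$ |

*Table 2. The same task for a time-independent MDP in the generative model setting (Theorems 4.6 and 4.7). The new upper bound holds for $\epsilon\le1$ and is the smaller one when $A<H^2$.*

## 2 Preliminaries

**Notation:** We write $[n]=\{0,\dots,n-1\}$ and $x_+=\max\{x,0\}$. For a distribution $p$ and a function $f$, the mean is $p^{\mathrm T}f$, the standard deviation is $\sigma_p(f)$, and $\operatorname{sp}(f)=\max f-\min f$. The symbol $\tilde O$ hides factors polylogarithmic in the parameters, including the inverse failure probability $1/\delta$.

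**MDP preliminaries:** At time $h\in[H]$, where $H\ge2$, taking action $a\in\mathcal A$ in state $s\in\mathcal S$ earns $r_h(s,a)\in[0,1]$ and leads to a state drawn from $P_{h|s,a}$. The MDP is *time-independent* if $r_h=r$ and $P_{h|s,a}=P_{s,a}$ for all $h$. A policy is a map $\pi:\mathcal S\times[H]\to\mathcal A$. Its expected reward from time $h$ on is $V_h^\pi(s)$, or $Q_h^\pi(s,a)$ if the first action is fixed to $a$. The optimal values are $V_h^*$ and $Q_h^*$, with $V_H^*=0$.

Fix a policy $\pi^*$ that attains $V_h^*$ for every $h$. An *optimal trajectory* $(s_t,a_t)_{t\ge h}$ follows $\pi^*$ from a fixed state at a fixed time $h$. Along it we write $p_t=P_{t|s_t,a_t}$. In expectations over a trajectory, all functions computed by an algorithm are held fixed.

**Definition 2.1 ($\epsilon$-optimal policy).** As in Luo et al., $\pi$ is $\epsilon$-optimal if $\|V_h^*-V_h^\pi\|_\infty\le\epsilon$ for all $h\in[H]$.

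Both of our algorithms use one-sided estimates, following the monotonicity technique of Sidford et al. (2018).

**Definition 2.2 (Pessimistic pair).** Let $V=(V_0,\dots,V_H)$ be nonnegative functions on $\mathcal S$ with $V_H=0$. The pair $(\pi,V)$ is *pessimistic with errors* $e_h(s,a)\ge0$ if, for all $s,a,h$,
$$r_h(s,a)+P_{h|s,a}^{\mathrm T}V_{h+1}-e_h(s,a)\ \le\ V_h(s)\ \le\ r_h(s,\pi(s,h))+P_{h|s,\pi(s,h)}^{\mathrm T}V_{h+1}.$$

**Quantum preliminaries:** A *binary oracle* for a vector $w$ maps $|i\rangle|y\rangle$ to $|i\rangle|y\oplus w_i\rangle$, with $w_i$ written in binary. A query is one use of the input oracle or its inverse, possibly controlled. We count only queries. As in Luo et al., registers are taken long enough that rounding can be ignored.

## 3 Exact Dynamics Setting

**Definition 3.1 (Quantum oracle of an MDP).** $O_{\mathcal{QM}}$ is the binary oracle that returns $r_h(s,a)$ and $P_{h|s,a}(s')$ on the index $(s,a,h,s')$.

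### 3.1 Speedup on $\epsilon$

A binary oracle lets an algorithm find the large terms of a sum and add them exactly. This is the idea behind the following result.

**Theorem 3.2 (Quantum summation; van Apeldoorn et al., 2024, Theorem 4.3).** *Given a binary oracle for $w\in[0,1]^N$ and $\gamma,\delta\in(0,1/2)$, one can estimate $\sum_iw_i$ within relative error $\gamma$, with probability at least $1-\delta$, using $O(\sqrt{N/\gamma}\log(1/\delta))$ queries.*

When $\gamma\le1/N$, one simply reads all entries.

Short sums are cheaper than long ones. To exploit this, we sort the states by value and sum most accurately over the few states near the median. For $v\in\mathbb R^{\mathcal S}$, let $\operatorname{rk}_v:\mathcal S\to\{1,\dots,S\}$ rank the states in nondecreasing order of $v$, with ties broken in a fixed way. Define the *rank covariance*
$$\rho_p(v)=\frac1S\operatorname{Cov}_{s'\sim p}\big(v(s'),\operatorname{rk}_v(s')\big)\ \ge 0 .$$

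> **Algorithm 1: Quantum Mean Estimation by Rank, QMER$_\delta(p,v,\eta)$**
>
> 1. Relabel the states $1,\dots,S$ according to $\operatorname{rk}_v$.
> 2. By binary search, find $c$ with $\sum_{i\le c}p_i\ge1/4$ and $\sum_{i\ge c}p_i\ge1/4$.
> 3. For each $j\ge0$ with $2^j<S$ and each sign, compute an estimate $\hat w_j^\pm$ of
> $$w_j^\pm=\sum_{i:\ 2^j\le\pm(i-c)<2^{j+1}}p_i\,|v_i-v_c|$$
> within relative error $\gamma_j=\eta2^j/(32S)$.
> 4. Return $z=v_c+\sum_j\hat w_j^+/(1+\gamma_j)-\sum_j\hat w_j^-/(1-\gamma_j)$.

**Theorem 3.3 (Quantum mean estimation by rank).** *Let $v\in[0,H]^{\mathcal S}$ be known and $\eta\in(0,1]$. **QMER** makes $\tilde O(\sqrt{S/\eta})$ queries to a binary oracle for $p$. With probability at least $1-\delta$,*
$$0\le p^{\mathrm T}v-z\le\eta\,\rho_p(v).$$

### 3.2 Speedup on $H$

The errors of **QMER** add up along an optimal trajectory. Since $\rho_p(v)\le\sigma_p(v)$, the total variance technique (Azar et al., 2013) suggests a total of $\eta H^{3/2}$, which would give a query bound proportional to $H^{7/4}$. The next lemma replaces $H^{3/2}$ by $\tilde O(H^{4/3})$.

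**Lemma 3.4 (Total rank covariance).** *Let $V_t:\mathcal S\to[0,H]$ with $V_H=0$. Along an optimal trajectory from time $h$, put $D=\sum_{t=h}^{H-1}\mathbb E|V_t(s_t)-p_t^{\mathrm T}V_{t+1}|$. Then*
$$\sum_{t=h}^{H-1}\mathbb E\,\rho_{p_t}(V_{t+1})\le4H+4(HD)^{2/3}\ln H .$$

Rank covariance is large only when the value process crosses the values of many states. The worst case resembles a random walk that may move at only one site per time step, and such a walk needs order $N^3$ steps to travel distance $N$. Paterson et al. (2009) proved this fact to bound the overhang of a stack of blocks; see also Florescu et al. (2018). Our proof adapts their idea of comparing the second moment of a distribution with its spread. Here the jumps have arbitrary sizes and the process has a drift.

To maximize over noisy estimates, we follow Chen and de Wolf (2023) and Doriguello (2026) in using the next theorem.

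**Theorem 3.5 (Generalized maximum finding; van Apeldoorn et al., 2020, Theorem 49).** *Suppose that measuring a register of $U|0\rangle$ gives a random element $Z$ of a finite ordered set, and that $\Pr[Z\ge z]\ge\beta$. Given $\beta$ but not $z$, one can find an element of the support of $Z$ that is at least $z$, with probability at least $1-\delta$, using $U$ and $U^\dagger$ a total of $O(\beta^{-1/2}\log(1/\delta))$ times.*

> **Algorithm 2: Quantum Value Iteration by Rank, QVI-R$(\mathcal M,\epsilon,\delta)$**
>
> 1. Let $T$ bound the number of uses in Theorem 3.5 for $\beta=1/(2A)$ and failure probability $\delta/(2SH)$. Set
> $$\eta=\frac{\epsilon}{12(1+\ln H)H^{4/3}},\qquad\zeta=\frac12\Big(\frac{\delta}{2SHT}\Big)^2,\qquad\hat V_H=0 .$$
> 2. For $h=H-1,\dots,0$ and each $s\in\mathcal S$:
>    - Let $U$ prepare a uniform superposition over $a$ and coherently compute the pair $(q,a)$, where $q$ is $r_h(s,a)+\textbf{QMER}_\zeta(P_{h|s,a},\hat V_{h+1},\eta)$ truncated to $[0,H]$.
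>    - Apply Theorem 3.5 to $U$, with pairs ordered lexicographically. Call the result $(\hat V_h(s),\hat\pi(s,h))$.
> 3. Return $\hat\pi$ and $\{\hat V_h\}$.

**Theorem 3.6 (Correctness of QVI-R).** *Let $\epsilon\in(0,H]$. With probability at least $1-\delta$, we have $V_h^*-\epsilon\le\hat V_h\le V_h^{\hat\pi}\le V_h^*$ for all $h\in[H]$.*

**Theorem 3.7 (Complexity of QVI-R).** *The number of queries that **QVI-R** makes to $O_{\mathcal{QM}}$ is*
$$\tilde O\Big(\frac{S^{3/2}\sqrt A\,H^{5/3}}{\sqrt\epsilon}\Big).$$

### 3.3 Quantum Lower Bound

Our hard MDP realizes the walk described above. It has about $H^{1/3}$ value levels, and only one level is active at a time. A constant fraction of all states can therefore be used to hide the transitions out of that level.

**Theorem 3.8 (Lower bound for exact dynamics).** *Let $S,H\ge2^{12}$, $A\ge2$ and $0<\epsilon\le2^{-25}H$. A quantum algorithm that returns an $\epsilon$-optimal policy of every time-dependent MDP with probability at least $0.9$ makes*
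$$\Omega\Big(\min\big\{S^2\sqrt AH,\ S^{3/2}\sqrt AH^{5/3}/\sqrt\epsilon\big\}\Big)$$
*queries to $O_{\mathcal{QM}}$ in the worst case.*

Running the cheaper of **QVI-1** and **QVI-R** gives our main result.

**Corollary 3.9.** *In the range of Theorem 3.8, the quantum query complexity of finding an $\epsilon$-optimal policy, with or without $\epsilon$-accurate V-value functions, is*
$$\tilde\Theta\Big(\min\big\{S^2\sqrt AH,\ S^{3/2}\sqrt AH^{5/3}/\sqrt\epsilon\big\}\Big).$$

In particular, **QVI-1** is optimal up to logarithms when $\epsilon\le H^{4/3}/S$. The proofs for this section are in Appendix A.

## 4 Generative Model Setting

In this section the MDP is time-independent and its rewards are known.

**Definition 4.1 (Quantum generative model).** $\mathcal G$ is any unitary, controlled on $(s,a)$, such that
$$|s,a\rangle|0\rangle|0\rangle\mapsto|s,a\rangle\sum_{s'}\sqrt{P_{s,a}(s')}\,|s'\rangle|j_{s'}\rangle,$$
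where the $|j_{s'}\rangle$ are auxiliary states. For fixed $(s,a)$ we call it a *sampling oracle* for $P_{s,a}$.

**Theorem 4.2 (Multivariate mean estimation; Cornelissen et al., 2022, Theorem 3.4).** *Let $f$ be a known $\mathbb R^d$-valued function with covariance matrix $\Sigma$ under $p$, and let $n\ge1$. With $\tilde O(n)$ queries to a sampling oracle for $p$, one can estimate the mean of $f$ within $\sqrt{\operatorname{Tr}\Sigma}/n$ in $\ell_\infty$ norm, with probability at least $1-\delta$.*

Here the auxiliary register is regarded as part of the sample. We need a one-sided version in which each coordinate has its own error.

**Theorem 4.3 (One-sided vector estimation).** *Given known functions $f_1,\dots,f_d$ and $m\ge1$, a procedure **QMEV** makes $\tilde O(m\sqrt d)$ queries to a sampling oracle for $p$. With probability at least $1-\delta$, its outputs satisfy*
$$0\le p^{\mathrm T}f_i-z_i\le\frac{\sigma_p(f_i)}m+\frac{\operatorname{sp}(f_i)}{m^2}\qquad\text{for all }i .$$

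### 4.1 Technical Overview of QVI-C

Like Sidford et al. (2018) and Luo et al., we work in epochs, each of which refines a reference sequence $U_0,\dots,U_H$. The expensive step is to estimate $P_{s,a}^{\mathrm T}U_t$ for every $t$. Separate estimates cost a factor $H$, and a direct use of Theorem 4.3 still costs $\sqrt H$.

We remove this factor by dyadic chaining in time. Let $\Lambda=\lceil\log_2H\rceil$ and $c_\ell(t)=\min\{H,2^\ell\lceil t/2^\ell\rceil\}$. Since $U_H=0$, for $1\le t\le H$ we have
$$U_t=\sum_{\ell\in[\Lambda]}\Delta_{\ell,t},\qquad\Delta_{\ell,t}=U_{c_\ell(t)}-U_{c_{\ell+1}(t)}.\tag{1}$$
Level $\ell$ contains at most $2H/2^\ell$ distinct functions. The next lemma shows that the levels with many functions have proportionally small variance, so every level can be given the same query budget.

**Lemma 4.4 (Total variance at each scale).** *In a time-independent MDP, along an optimal trajectory from time $h$ and for every $\ell\ge0$,*
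$$\sum_{t=h}^{H-1}\mathbb E\,\sigma^2_{p_t}\big(V^*_{t+1}-V^*_{c_\ell(t+1)}\big)\le2^{\ell+1}H .$$

> **Algorithm 3: Quantum Value Iteration by Chaining, QVI-C$(\mathcal M,\epsilon,\delta)$**
>
> 1. Set $C=30\Lambda$, $m_\ell=CH2^{\ell/2}/\epsilon$, $m=C\sqrt H$, $K=\lceil\log_{10}(4H/\epsilon)\rceil+1$ and $U=0$. Each call to **QMEV** has failure probability $\delta/(2KSAH)$.
> 2. Repeat $K$ times:
>    - For all $s,a$ and $\ell\in[\Lambda]$, run **QMEV** for $P_{s,a}$ with parameter $m_\ell$ on the distinct functions of level $\ell$. Let $x_{\ell,t}(s,a)$ be the output for $\Delta_{\ell,t}$.
>    - Set $V_H=0$. For $h=H-1,\dots,0$:
>      - For all $s,a$, let $g_h(s,a)$ be the output of **QMEV** for $P_{s,a}$ with parameter $m$ on $V_{h+1}-U_{h+1}$.
>      - Set $Q_h=(r+g_h+\sum_\ell x_{\ell,h+1})_+$ and $V_h(s)=\max_aQ_h(s,a)$, with maximizer $\pi(s,h)$.
>    - Set $U=V$.
> 3. Return the last $\pi,V,Q$ as $\hat\pi,\hat V,\hat Q$.

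**Theorem 4.5 (Correctness of QVI-C).** *Let $\epsilon\in(0,1]$. With probability at least $1-\delta$, for all $h\in[H]$,*
$$V_h^*-\epsilon\le\hat V_h\le V_h^{\hat\pi}\le V_h^*,\qquad Q_h^*-\epsilon\le\hat Q_h\le Q_h^{\hat\pi}\le Q_h^* .$$

**Theorem 4.6 (Complexity of QVI-C).** *For $\epsilon\in(0,1]$, **QVI-C** makes $\tilde O(SAH^{3/2}/\epsilon)$ queries to $\mathcal G$.*

### 4.2 Quantum Lower Bound

Even with fixed dynamics, the best action can change many times as the deadline approaches. A good policy must then solve many search problems at each state.

**Theorem 4.7 (Lower bound for the generative model).** *Let $S\ge3$, $A\ge2$, $H\ge8$ and $0<\epsilon\le H/60000$. A quantum algorithm that returns an $\epsilon$-optimal policy of every time-independent MDP with probability at least $0.9$ makes*
$$\Omega\Big(S\sqrt{A\min\{A,H,\sqrt{H/\epsilon}\}}\ \frac{H^{3/2}}\epsilon\Big)$$
*queries to $\mathcal G$ in the worst case.*

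In the common range of Theorems 4.6 and 4.7, the complexity is therefore $\tilde\Theta(SAH^{3/2}/\epsilon)$ whenever $A\le\min\{H,\sqrt{H/\epsilon}\}$. The proofs for this section are in Appendix B.

## 5 Conclusion

We have determined, up to logarithmic factors, the quantum query complexity of finding a near-optimal policy in the exact dynamics setting. We have done the same for time-independent MDPs with a generative model and moderately many actions. Our lower bounds concern policies, and estimating values alone may be easier. The time-independent problem with many actions also remains open. **QVI-C** relies on time independence, so it does not improve Doriguello's bound for time-dependent MDPs.

## References

- Ambainis, A. (2002). Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.* 64.
- Ambainis, A., Doriguello, J. F., and Lim, D. (2025). A bit of freedom goes a long way: classical and quantum algorithms for reinforcement learning under a generative model. arXiv:2507.22854.
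- van Apeldoorn, J., Gilyén, A., Gribling, S., and de Wolf, R. (2020). Quantum SDP-solvers: better upper and lower bounds. *Quantum* 4. arXiv:1705.01843.
- van Apeldoorn, J., Gribling, S., and Nieuwboer, H. (2024). Basic quantum subroutines: finding multiple marked elements and summing numbers. *Quantum* 8. arXiv:2302.10244.
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- Chen, Y. and de Wolf, R. (2023). Quantum algorithms and lower bounds for linear regression with norm constraints. *ICALP*.
- Cornelissen, A., Hamoudi, Y., and Jerbi, S. (2022). Near-optimal quantum algorithms for multivariate mean estimation. *STOC*. arXiv:2111.09787.
- Doriguello, J. F. (2026). Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826.
- Florescu, L., Peres, Y., and Rácz, M. Z. (2018). Optimal control for diffusions on graphs. *SIAM J. Discrete Math.* 32. arXiv:1703.09892.
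- Luo, B., Huang, Y., Allcock, J., Lin, X., Zhang, S., and Lui, J. C. S. (2025). Quantum algorithms for finite-horizon Markov decision processes. *ICML*. arXiv:2508.05712.
- Paterson, M., Peres, Y., Thorup, M., Winkler, P., and Zwick, U. (2009). Maximum overhang. *Amer. Math. Monthly* 116. arXiv:0707.0093.
- Puterman, M. L. (2014). *Markov Decision Processes*. Wiley.
- Sidford, A., Wang, M., Wu, X., Yang, L. F., and Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- Wang, D., Sundaram, A., Kothari, R., Kapoor, A., and Roetteler, M. (2021). Quantum algorithms for reinforcement learning with a generative model. *ICML*. arXiv:2112.08451.

## A Exact Dynamics Setting

### A.1 Lemmas Used in Both Settings

For a sequence $V$ with $V_H=0$, define
$$\xi_h^V(s)=\Big(r_h(s,\pi^*(s,h))+P^{\mathrm T}_{h|s,\pi^*(s,h)}V_{h+1}-V_h(s)\Big)_+,\qquad B(V)=\max\ \mathbb E\sum_{t=h}^{H-1}\xi_t^V(s_t).$$
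The maximum is over the starting state and starting time $h$ of an optimal trajectory.

**Lemma A.1.** *If $(\pi,V)$ is pessimistic with errors $e$, then $V_h^*-B(V)\le V_h\le V_h^\pi\le V_h^*$ and $\xi_h^V(s)\le e_h(s,\pi^*(s,h))$.*

**Proof.** The right inequality in Definition 2.2 gives $V_h\le V_h^\pi$ by backward induction. The left one gives the bound on $\xi^V$. Finally,
$$V_t^*(s_t)-V_t(s_t)\le\xi_t^V(s_t)+p_t^{\mathrm T}(V^*_{t+1}-V_{t+1}),$$
and unrolling this gives $V_h^*-V_h\le B(V)$. ∎

**Lemma A.2 (Total variance with drift).** *Let $f_{t_0},\dots,f_{t_1}:\mathcal S\to[0,R]$ with $f_{t_1}=0$. Along an optimal trajectory started no later than $t_0$, put $X_t=f_t(s_t)$ and $Y_t=p_t^{\mathrm T}f_{t+1}$. Then*
$$\sum_{t=t_0}^{t_1-1}\mathbb E\,\sigma_{p_t}^2(f_{t+1})\le2R\sum_{t=t_0}^{t_1-1}\mathbb E(X_t-Y_t)_+ .$$

**Proof.** The left side equals $\sum_t\mathbb E[X_{t+1}^2-Y_t^2]=\sum_t\mathbb E[X_t^2-Y_t^2]-\mathbb EX_{t_0}^2$. Now use $X_t^2-Y_t^2\le2R(X_t-Y_t)_+$. ∎

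Both lower bounds use an average-case direct-sum form of the adversary method (Ambainis, 2002). Let $\mathcal X$ be a finite set of *instances*. Each $x\in\mathcal X$ has a label and a family of unitaries $(O_{x,j})_j$. Fix a regular graph on $\mathcal X$, of positive degree, whose edges join instances with different labels. Let $\theta(x,j)$ be the fraction of neighbours $y$ of $x$ with $O_{y,j}\ne O_{x,j}$.

**Lemma A.3 (Direct sum).** *Suppose that, for every edge $xy$ and every $j$,*
$$\|O_{x,j}-O_{y,j}\|\sqrt{\theta(x,j)\theta(y,j)}\le\kappa .$$
*Let $x_1,\dots,x_n$ be independent uniform instances. An oracle applies $O_{x_i,j}$ on index $(i,j)$ and is independent of the instances on all other indices. If an algorithm guesses the $n$ labels with an expected fraction of errors at most $1/6$, then it makes at least $n/(6\kappa)$ queries.*

**Proof.** Defer all measurements, and let $\psi_{\mathbf x}$ be the current state on input $\mathbf x=(x_1,\dots,x_n)$. Obtain $\mathbf x^i$ by replacing $x_i$ with a uniform neighbour $y_i$. By regularity, $(\mathbf x,\mathbf x^i)$ and $(\mathbf x^i,\mathbf x)$ have the same law. Put $W=\sum_i\mathbb E\langle\psi_{\mathbf x}|\psi_{\mathbf x^i}\rangle$. Initially $W=n$, and only queries change $W$.

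Let $\alpha_{\mathbf x}(i,j)$ be the norm of the part of $\psi_{\mathbf x}$ with query index $(i,j)$. One query changes $W$ by at most
$$\sum_{i,j}\mathbb E\Big[\|O_{x_i,j}-O_{y_i,j}\|\,\alpha_{\mathbf x}(i,j)\,\alpha_{\mathbf x^i}(i,j)\Big]\le\frac\kappa2\sum_{i,j}\mathbb E\Big[\mathbf 1\{O_{x_i,j}\ne O_{y_i,j}\}\Big(\frac{\alpha_{\mathbf x}(i,j)^2}{\theta(x_i,j)}+\frac{\alpha_{\mathbf x^i}(i,j)^2}{\theta(y_i,j)}\Big)\Big].$$
Given $\mathbf x$, the indicator has mean $\theta(x_i,j)$. By symmetry and $\sum_{i,j}\alpha_{\mathbf x}(i,j)^2\le1$, the right side is at most $\kappa$.

Let $\varepsilon_i(\mathbf x)$ be the probability that the $i$th guess is wrong on $\mathbf x$. Since $x_i$ and $y_i$ have different labels, the final states satisfy $|\langle\psi_{\mathbf x}|\psi_{\mathbf x^i}\rangle|\le\sqrt{\varepsilon_i(\mathbf x)}+\sqrt{\varepsilon_i(\mathbf x^i)}$. By concavity, at the end $|W|\le2n/\sqrt6<5n/6$. ∎

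### A.2 Analysis of QMER (Proof of Theorem 3.3)

Let $F(i)=\sum_{i'\le i}p_{i'}$. The binary search maintains integers $i_0<i_1$ with $F(i_0)\le3/4$ and $F(i_1)\ge1/4$, starting from $0$ and $S$. It estimates $F$ at the midpoint within relative error $1/4$. The midpoint replaces $i_1$ if the estimate is at least $1/2$, and replaces $i_0$ otherwise. When $i_1=i_0+1$, the pivot $c=i_1$ has the required properties.

In total there are $O(\log S)$ calls to Theorem 3.2, among which we split the failure probability equally. A sum in step 3 has at most $2^j$ terms, each in $[0,1]$ after division by $H$. It costs $\tilde O(\sqrt{2^j/\gamma_j})=\tilde O(\sqrt{S/\eta})$ queries. This proves the query bound.

Suppose that all calls succeed. Then
$$(1-2\gamma_j)w_j^+\le\frac{\hat w_j^+}{1+\gamma_j}\le w_j^+,\qquad w_j^-\le\frac{\hat w_j^-}{1-\gamma_j}\le(1+4\gamma_j)w_j^- .$$
Since $p^{\mathrm T}v=v_c+\sum_jw_j^+-\sum_jw_j^-$, it follows that
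$$0\le p^{\mathrm T}v-z\le\frac\eta{8S}\sum_ip_i\,|v_i-v_c|\,|i-c| .$$
The states are sorted, so
$$2S\rho_p(v)=\sum_{i,i'}p_ip_{i'}\,|v_i-v_{i'}|\,|i-i'|\ge\frac14\sum_ip_i\,|v_i-v_c|\,|i-c| .$$
For the inequality, keep only $i'\le c$ when $i>c$, and only $i'\ge c$ when $i<c$. The last two displays give the claim. ∎

### A.3 Proof of Lemma 3.4

Put $X_t=V_t(s_t)$ and $Y_t=p_t^{\mathrm T}V_{t+1}=\mathbb E[X_{t+1}\mid s_t]$. The *spread* of a random variable $Z$ is $G(Z)=\mathbb E|Z-Z'|$, where $Z'$ is an independent copy. Define
$$d_t(u)=\mathbb E|X_{t+1}-u|-\mathbb E|Y_t-u|,\qquad\nu_t=\mathbb E(X_{t+1}-Y_t)^2,\qquad b_t=G(X_{t+1})-G(Y_t).$$
In the first two steps we fix $t$ and write $X=X_{t+1}$, $Y=Y_t$ and $d=d_t$. Let $I$ be the closed interval between $X$ and $Y$.

**Step 1: bounding $d$.** The function $d$ is continuous and piecewise linear. If $u$ is not an atom of $Y$, then
$$|X-u|-|Y-u|-\operatorname{sgn}(Y-u)(X-Y)=2|X-u|\,\mathbf 1\{u\in I\}.$$
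The third term on the left has mean zero. Hence, for all but finitely many $u$,
$$d(u)=\mathbb E\big[2|X-u|\,\mathbf 1\{u\in I\}\big].\tag{2}$$
So $d\ge0$, $d$ vanishes outside $[0,H]$, and $\int d=\nu_t$.

Expanding the definitions gives $b_t=\mathbb E\,d(X)+\mathbb E\,d(Y)$. Also $d'=2(F_X-F_Y)$ almost everywhere, where $F_X$ and $F_Y$ are the distribution functions. Integration by parts gives
$$\frac12\int(d')^2=\int d'\,(F_X-F_Y)=\mathbb E\,d(Y)-\mathbb E\,d(X)\le b_t .$$
By Cauchy–Schwarz,
$$\|d\|_\infty^{3/2}\le\frac12\int\big|(d^{3/2})'\big|=\frac34\int\sqrt d\,|d'|\le\frac34\sqrt{2\nu_tb_t}.$$
Therefore
$$\|d_t\|_\infty\le(9\nu_tb_t/8)^{1/3}.\tag{3}$$

**Step 2: bounding the rank covariance.** Write $\operatorname{rk}=\operatorname{rk}_{V_{t+1}}=\sum_{k=1}^S\mathbf 1\{\operatorname{rk}\ge k\}$, and let $x_k$ be the value of $V_{t+1}$ at the state of rank $k$. Since $\mathbb E[X-Y\mid s_t]=0$,
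$$\mathbb E\,\rho_{p_t}(V_{t+1})=\frac1S\sum_{k=1}^S\mathbb E\Big[(X-Y)\big(\mathbf 1\{\operatorname{rk}(s_{t+1})\ge k\}-\mathbf 1\{Y\ge x_k\}\big)\Big].$$
The two indicators can differ only if $x_k\in I$. So the right side is at most $\max_x\mathbb E[|X-Y|\,\mathbf 1\{x\in I\}]$.

We claim that for every $x$,
$$|X-Y|\,\mathbf 1\{x\in I\}\le4+\int_{1\le|u-x|\le H}\frac{2|X-u|\,\mathbf 1\{u\in I\}}{|u-x|}\,du .$$
It suffices to consider $x\in I$ and $l=|X-Y|>0$. On $I$ the denominator is at most $l\le H$. The numerator integrates to $l^2$ over $I$, and removing the set $|u-x|<1$ loses at most $4l$. So the integral is at least $l-4$, which proves the claim. Taking expectations and using (2), we obtain
$$\mathbb E\,\rho_{p_t}(V_{t+1})\le4+2\|d_t\|_\infty\ln H.\tag{4}$$

**Step 3: summing over time.** Lemma A.2 gives $\sum_t\nu_t\le2HD$. Both $X_h$ and $X_H$ are constants, so
$$\sum_tb_t=\sum_t\big(G(X_t)-G(Y_t)\big)\le2\sum_t\mathbb E|X_t-Y_t|=2D .$$
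By (3) and Hölder's inequality,
$$\sum_t\|d_t\|_\infty\le\Big(\frac98\cdot H\cdot2HD\cdot2D\Big)^{1/3}\le2(HD)^{2/3}.$$
Summing (4) completes the proof. ∎

### A.4 Correctness of QVI-R (Proof of Theorem 3.6)

**Failure probability.** Fix $(s,h)$, assume that all earlier calls succeeded in the sense below, and put
$$\bar q(a)=r_h(s,a)+P_{h|s,a}^{\mathrm T}\hat V_{h+1},\qquad e_h(s,a)=\eta\,\rho_{P_{h|s,a}}(\hat V_{h+1}).$$
Call a pair $(q,a)$ *valid* if $\bar q(a)-e_h(s,a)\le q\le\bar q(a)$. The call *succeeds* if it returns a valid pair with $q\ge\max_{a'}(\bar q(a')-e_h(s,a'))$.

Inductively $0\le\hat V_{h+1}\le H-h-1$, so truncation preserves validity. By Theorem 3.3, invalid pairs have weight at most $\zeta$ in $U|0\rangle$. Let $U'$ be $U$ followed by the plane rotation that takes $U|0\rangle$ to its normalized projection onto valid pairs. Then $\|U-U'\|\le\sqrt{2\zeta}$.

Under $U'$, every outcome is valid and every action has probability at least $1/(2A)$. By Theorem 3.5, a call using $U'$ fails with probability at most $\delta/(2SH)$. Replacing $U'$ by $U$ changes this probability by at most $T\sqrt{2\zeta}=\delta/(2SH)$. By a union bound, $(\hat\pi,\hat V)$ is pessimistic with errors $e$ with probability at least $1-\delta$.

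**Accuracy.** On this event, let $B=B(\hat V)$ and take an optimal trajectory that attains it. Put $X_t=\hat V_t(s_t)$ and $Y_t=p_t^{\mathrm T}\hat V_{t+1}$. Rewards are nonnegative, so $(Y_t-X_t)_+\le\xi_t^{\hat V}(s_t)$. Also $\sum_t\mathbb E(X_t-Y_t)$ telescopes to at most $H$. Thus
$$D=\sum_t\mathbb E|X_t-Y_t|\le H+2B,\qquad(HD)^{2/3}\le H^{1/3}(H+2B).$$
Lemmas A.1 and 3.4, together with $\epsilon\le H$, give
$$B\le\eta\sum_t\mathbb E\,\rho_{p_t}(\hat V_{t+1})\le4\eta(1+\ln H)H^{1/3}(H+2B)=\frac\epsilon{3H}(H+2B)\le\frac\epsilon3+\frac{2B}3 .$$
Hence $B\le\epsilon$, and Lemma A.1 finishes the proof. ∎

### A.5 Complexity of QVI-R (Proof of Theorem 3.7)

There are $SH$ maximizations. Each uses $U$ or its inverse $T=\tilde O(\sqrt A)$ times. Each use costs $\tilde O(\sqrt{S/\eta})=\tilde O(\sqrt S\,H^{2/3}/\sqrt\epsilon)$ queries. The product is the stated bound. ∎

### A.6 Lower Bound (Proof of Theorem 3.8)

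**Parameters.** Let $\beta=2^{-9}$. Choose $M,N,k$, in this order, as the largest powers of two with
$$M\le S/4,\qquad N\le\min\{M/2,\ 32H^{1/3}\},\qquad k\le\min\{M/2,\ 2^{-25}HN/\epsilon\}.$$
The hypotheses give $2^9\le N\le k$. So $L=M/(2k)$ and $R=\beta^2N^2$ are positive integers, and $NR\le H/8$. Either $N=k=M/2$ or $N>16H^{1/3}$. In both cases,
$$k=\Omega\big(\min\{S,H^{4/3}/\epsilon\}\big).\tag{5}$$

**Instances.** Divide $M$ *target* states into $k$ blocks, each with $L$ *up* targets and $L$ *down* targets. A *row* is a distribution that places a token of mass $1/k$ on one target in each block. An *instance* has one row for each action. One row, called *marked*, has $k/2+1$ tokens on up targets, and every other row has $k/2$. The label is the marked action.

To obtain a neighbour of an instance, make two moves:

1. Move one up token of the marked row to a down target in its block.
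2. Move one down token of another row to an up target in its block.

This relation is symmetric and regular, and it changes the label.

Consider an edge $xy$. In the row marked in $x$, one up entry and one down entry change. For these two entries $j$, the pair $(\theta(x,j),\theta(y,j))$ equals, respectively,
$$\Big(\frac1{k/2+1},\ \frac1{(A-1)(k/2)L}\Big)\qquad\text{and}\qquad\Big(\frac1{(k/2+1)L},\ \frac1{(A-1)(k/2)}\Big).$$
The row marked in $y$ is symmetric, and no other entry changes. Two unitaries are at distance at most $2$, so Lemma A.3 applies with
$$\kappa=\frac4{k\sqrt{L(A-1)}}=O\Big(\frac1{\sqrt{kSA}}\Big).\tag{6}$$

**The MDP.** Besides the targets, there are $M$ *decision* states, a *good* state, a *bad* state, and *level* states $(z,b)$ with $z\in\{0,\dots,N+1\}$ and $b\in\{0,1\}$. This uses at most $3M+6\le S$ states. The good state earns $1$ at each time $h\ge\lfloor H/2\rfloor$, and all other rewards are $0$. Every transition not specified below is a self-loop.

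The first $\lfloor H/2\rfloor$ steps contain $J=\lfloor\lfloor H/2\rfloor/(3NR+1)\rfloor\ge1$ consecutive *games*. A game consists of rounds $t\in[R]$ and one final step. Round $t$ consists of slots $z=1,\dots,N$, and slot $z$ has three steps:

1. The state $(z,t\bmod2)$ moves to a uniform decision state.
2. At a decision state, action $a$ leads to a target drawn from row $a$ of an instance. Each combination of game, round, slot and decision state has its own instance.
3. An up target moves to $(z+1,(t+1)\bmod2)$, and a down target moves to $(z-1,(t+1)\bmod2)$.

In the final step, $(z,b)$ moves to the good state with probability $z/(2N)$, and otherwise to the bad state.

All probabilities are multiples of $1/M$, so the oracle represents them exactly. Each oracle entry depends on at most one instance. The number of instances is $n=JRNM=\Omega(SH)$.

**A good policy reveals most labels.** Fix the instances, a game and a policy $\pi$. Start the game at $(Z_0,0)$ with $Z_0$ uniform on $\{1,\dots,N\}$, and let $Z_t$ be the level after $t$ rounds. Let $w(t,z)$ be the fraction of decision states at which $\pi$ misses the marked action in round $t$, slot $z$. Let $\bar w$ be its average over $t$ and $z$.

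The parity bit ensures that the level moves exactly once per round until it reaches $0$ or $N+1$, where it stops. From $z\in\{1,\dots,N\}$ it moves up with probability $1/2+(1-w(t,z))/k$. Hence
$$\mathbb EZ_R=\mathbb EZ_0+\frac2k\sum_{t\in[R]}\mathbb E\big[\mathbf 1\{1\le Z_t\le N\}(1-w(t,Z_t))\big].\tag{7}$$

We claim that each $Z_t$ is within total variation distance $6\beta$ of uniform on $\{1,\dots,N\}$. First compare the walk with the unbiased stopped walk. Each step contributes at most $4/k^2$ to the relative entropy. By Pinsker's inequality, the two walks are within distance $\sqrt{2R}/k\le2\beta$.

Next couple the unbiased stopped walk with simple random walk on the $N$-cycle, which is uniform at all times, by using the same increments. Let $\omega$ be the largest absolute partial sum of the $R$ increments. Given the increments, at most $2\omega$ starting points make the two walks differ. Doob's inequality gives $\mathbb E\omega\le2\sqrt R$, so they differ with probability at most $4\sqrt R/N=4\beta$. This proves the claim.

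By the claim, the sum in (7) is within $6\beta R$ of $(1-\bar w)R$. The expected reward of $\pi$ from this start is $\lceil H/2\rceil\,\mathbb EZ_R/(2N)$. Now let $\pi$ be $\epsilon$-optimal, and compare it with the policy that always takes the marked action. This gives
$$\epsilon\ge\frac H{4N}\cdot\frac{2R}k\,(\bar w-12\beta),\qquad\text{so}\qquad\bar w\le12\beta+\frac{2k\epsilon}{\beta^2HN}\le\frac5{128}.$$

This holds for every game. So the actions of the returned policy guess the $n$ labels with an expected fraction of errors at most $0.1+5/128<1/6$. By Lemma A.3 and (6), the algorithm makes $\Omega(SH\sqrt{kSA})$ queries. Substituting (5) proves the theorem. ∎

## B Generative Model Setting

### B.1 Construction of QMEV (Proof of Theorem 4.3)

Constant functions need no queries. Rescale the others so that $\operatorname{sp}(f_i)=1$, and write $\sigma_i=\sigma_p(f_i)$.

Suppose that $d$ functions have standard deviations bounded by known numbers $\tau_i>0$. Divide the $i$th function by $\tau_i$ and apply Theorem 4.2 with $n=4m\sqrt d$. This estimates the $i$th mean within $\tau_i/(4m)$, for all $i$, using $\tilde O(m\sqrt d)$ queries.

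We first find good bounds $\tau_i\ge\sigma_i$, starting from $\tau_i=1$. For independent $s',s''\sim p$, the variable $(f_i(s')-f_i(s''))^2/2$ lies in $[0,1]$ and has mean $\sigma_i^2$. Its standard deviation is therefore at most $\tau_i$. Estimate its mean by $y_i$ as above, and replace $\tau_i$ by $\tau_i'=\sqrt{y_i+\tau_i/(2m)}$. Then
$$\sigma_i^2<(\tau_i')^2\le\sigma_i^2+\frac{\tau_i}m\le\sigma_i^2+\frac{\tau_i^2}2+\frac1{2m^2}.$$
After $\lceil2\log_2m\rceil$ repetitions, $\sigma_i^2\le\tau_i^2\le2\sigma_i^2+2/m^2$.

Finally, estimate $p^{\mathrm T}f_i$ within $\tau_i/(4m)$ and subtract $\tau_i/(4m)$. The result $z_i$ satisfies
$$0\le p^{\mathrm T}f_i-z_i\le\frac{\tau_i}{2m}\le\frac{\sigma_i}m+\frac1{m^2}.$$
Splitting $\delta$ equally among the $O(\log2m)$ calls completes the proof. ∎

### B.2 Proof of Lemma 4.4

The Bellman operator is the same at every time step, is monotone, and commutes with adding constants. Since $0\le V^*_{H-1}-V^*_H\le1$, induction gives $0\le V^*_{t-1}-V^*_t\le1$ for all $t$.

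The times $t\in\{h,\dots,H-1\}$ with a given value $c=c_\ell(t+1)$ form an interval $t_0\le t<c$ of length at most $2^\ell$. On this interval, apply Lemma A.2 to $f_t=V_t^*-V_c^*$, which takes values in $[0,2^\ell]$ and has $f_c=0$. The action $a_t$ is optimal at time $t$ and is also available at time $c-1$, so
$$X_t-Y_t=r(s_t,a_t)+p_t^{\mathrm T}V_c^*-V_c^*(s_t)\le V_{c-1}^*(s_t)-V_c^*(s_t)\le1 .$$
The interval therefore contributes at most $2^{\ell+1}(c-t_0)$. Summing over the intervals proves the lemma. ∎

### B.3 Correctness of QVI-C (Proof of Theorem 4.5)

There are at most $2KSAH$ calls to **QMEV**, so all succeed with probability at least $1-\delta$. Assume that they do. By (1) and Theorem 4.3, each epoch produces a pair $(\pi,V)$ that is pessimistic with errors
$$e_h(s,a)=\sum_{\ell\in[\Lambda]}\Big(\frac{\sigma_{P_{s,a}}(\Delta_{\ell,h+1})}{m_\ell}+\frac{\operatorname{sp}(\Delta_{\ell,h+1})}{m_\ell^2}\Big)+\frac{\sigma_{P_{s,a}}(V_{h+1}-U_{h+1})}m+\frac{\operatorname{sp}(V_{h+1}-U_{h+1})}{m^2}.$$
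Lemma A.1 gives $0\le V^*-V\le B(V)$ and $0\le V^*-U\le B(U)$. The latter also holds for the initial $U=0$, which has $B(U)\le H$. We now bound $\sum_t\mathbb E\,e_t(s_t,a_t)$ along any optimal trajectory.

**The reference terms.** The function $\Delta_{\ell,t}$ differs pointwise by at most $B(U)$ from
$$\big(V_t^*-V^*_{c_{\ell+1}(t)}\big)-\big(V_t^*-V^*_{c_\ell(t)}\big).$$
Lemma 4.4, Cauchy–Schwarz and the triangle inequality for standard deviations give
$$\sum_t\mathbb E\,\sigma_{p_t}(\Delta_{\ell,t+1})\le(2+\sqrt2)H2^{\ell/2}+HB(U).$$
Also $\operatorname{sp}(\Delta_{\ell,t})\le2H$ and $2H^2/m_\ell^2\le\epsilon/C$. Since $\epsilon\le1$, each level contributes at most $(5\epsilon+B(U))/C$. All levels together contribute at most $(5\epsilon+B(U))/30$.

**The correction terms.** Apply Lemma A.2 to $f_t=V_t^*-U_t\in[0,B(U)]$. Here $X_t-Y_t\le\xi_t^U(s_t)$, so the total variance is at most $2B(U)^2$. The same argument applies to $V$. Thus
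$$\sum_t\mathbb E\,\sigma_{p_t}(V_{t+1}-U_{t+1})\le\sqrt{2H}\,\big(B(U)+B(V)\big).$$
Moreover $\operatorname{sp}(V_t-U_t)\le B(U)+B(V)$. Since $\sqrt2/C+1/C^2\le1/20$, the correction terms contribute at most $(B(U)+B(V))/20$.

**Convergence.** By Lemma A.1,
$$B(V)\le\frac{5\epsilon+B(U)}{30}+\frac{B(U)+B(V)}{20},\qquad\text{so}\qquad B(V)\le\frac\epsilon5+\frac{B(U)}{10}.$$
After $j$ epochs, $B(V)\le2\epsilon/9+10^{-j}H$. Hence $B(U),B(V)\le\epsilon/2$ in the last epoch, and Lemma A.1 gives the claim for $\hat V$ and $\hat\pi$.

In that epoch, the bound $\sigma_{P_{s,a}}(\Delta_{\ell,h+1})\le H$ gives $e_h(s,a)\le2\Lambda\epsilon/C+2\epsilon/m\le\epsilon/2$ for every $s,a,h$. By construction,
$$0\le r(s,a)+P_{s,a}^{\mathrm T}\hat V_{h+1}-\hat Q_h(s,a)\le e_h(s,a).$$
Together with $V_{h+1}^*-\epsilon/2\le\hat V_{h+1}\le V_{h+1}^{\hat\pi}$, this proves the claim for $\hat Q$. ∎

### B.4 Complexity of QVI-C (Proof of Theorem 4.6)

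Fix an epoch and a pair $(s,a)$. Level $\ell$ costs $\tilde O(m_\ell\sqrt{2H/2^\ell})=\tilde O(H^{3/2}/\epsilon)$ queries. The $H$ corrections cost $\tilde O(Hm)=\tilde O(H^{3/2})$ in total. The numbers of levels and epochs are logarithmic, and $\epsilon\le1$. ∎

### B.5 Lower Bound (Proof of Theorem 4.7)

**The MDP.** We use states that are left with probability $1/H$ per step, in the spirit of Azar et al. (2013) and Wang et al. (2021). Put
$$m=\Big\lfloor\min\Big\{\frac A2,\ \frac H8,\ \sqrt{\frac H{60000\,\epsilon}}\Big\}\Big\rfloor\ge1,\qquad A'=\lfloor A/m\rfloor\ge2,\qquad\alpha=\frac{5000\,\epsilon}H\le\frac1{12m^2}.$$
There is an absorbing good state with reward $1$, an absorbing bad state with reward $0$, and $S-2$ decision states. At a decision state $s$, action $a$ stays at $s$ with probability $1-1/H$. It moves to the good state with probability $\lambda(s,a)/H$, and to the bad state otherwise.

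Form $m$ groups of $A'$ actions, and let $\lambda_j=1/4+j/(4m)$ for $j\in[m]$. An action in group $j$ has reward $1-\lambda_j^2/2$. For each pair $(s,j)$, one uniformly chosen *marked* action in group $j$ has $\lambda(s,a)=\lambda_j+\alpha$, and the others have $\lambda(s,a)=\lambda_j$. Actions in no group have reward $0$ and $\lambda(s,a)=0$.

**A good policy reveals most labels.** With $\tau_h=(H-1-h)/H$, we have
$$V_0^\pi(s)=\sum_{h\in[H]}(1-1/H)^h\,\phi_h(s,\pi(s,h)),\qquad\phi_h(s,a)=r(s,a)+\lambda(s,a)\tau_h .$$
The weights do not depend on $\pi$ and are at least $1/e$. For $a$ in group $j$,
$$\phi_h(s,a)=1+\frac{\tau_h^2}2-\frac{(\lambda_j-\tau_h)^2}2+\alpha\tau_h\mathbf 1\{a\text{ is marked}\}.$$

The windows $T_j=\{h:|\tau_h-\lambda_j|\le1/(16m)\}$ are disjoint, and each contains at least $H/(16m)$ times. For $h\in T_j$, the marked action of group $j$ beats every other action by at least $3\alpha/16$:

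- Within the group, the gap is $\alpha\tau_h\ge3\alpha/16$.
- Against another group, it is at least $(3^2-1)/(2(16m)^2)=1/(64m^2)\ge3\alpha/16$.
- Against an action in no group, it is at least $7/8$.

Guess the marked action for $(s,j)$ as $\pi(s,h)$ for a uniform $h\in T_j$, and let $w_{s,j}$ be the error probability. If $\pi$ is $\epsilon$-optimal, then for every decision state $s$,
$$\epsilon\ge\frac1e\cdot\frac{3\alpha}{16}\cdot\frac H{16m}\sum_jw_{s,j},\qquad\text{so}\qquad\frac1m\sum_jw_{s,j}\le\frac{256e}{15000}<0.05 .$$
The algorithm thus guesses $n=(S-2)m$ labels with an expected fraction of errors at most $0.15<1/6$.

**Counting queries.** Take trivial auxiliary states. Both $\lambda$ and $1-\lambda$ are at least $1/4$ for grouped actions. So the states that $\mathcal G$ prepares for a marked and an unmarked action of one group are at distance at most $\alpha\sqrt{2/H}$. Choose the marked unitary to be the unmarked one followed by the plane rotation between these states. The two unitaries are then at the same distance as the states.

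Apply Lemma A.3 with the complete graph on the $A'$ choices of marked action. At an action where two instances differ, the two values of $\theta$ are $1$ and $1/(A'-1)$. We may therefore take $\kappa=\alpha\sqrt{2/(H(A'-1))}$. The number of queries is at least
$$\frac n{6\kappa}=\Omega\Big(\frac{S\sqrt{Am}\,H^{3/2}}\epsilon\Big),$$
which is the stated bound. ∎
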